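\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title[Stable laws near the normal]{Optimal inference from the empirical characteristic function for stable laws near the normal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The best inference obtainable from $k$ values of the empirical characteristic function of $n$ i.i.d.\ stable observations is determined at the boundary $\alpha=2$, where the Fisher information is infinite. The lower bounds cover all procedures and all nonrandom evaluation points of size at most $\exp(n^{o(1)})$, and they are attained by explicit statistics. For fixed $k\ge2$, the optimal local rate for $\alpha$ is $n^{-1+1/(2k)}$, and the power envelope for testing normality is expressed by a positive stable law of index $1/k$. We also find the envelope for every sequence $k\to\infty$. Suitably placed points are asymptotically sufficient for the local shape parameters if and only if $\liminf k/\log n\ge1/4$. The key tool is an inequality showing that, under a Gaussian weight, a trigonometric sum with arbitrary frequencies grows essentially no faster than a Hermite polynomial. As an application, we study the asymptotic variance of the trigonometrically approximated maximum likelihood estimator as $\alpha\uparrow2$.
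\end{abstract}
\maketitle

\section{Introduction}
This paper determines how much can be learned about a nearly normal stable law from $k$ values of the empirical characteristic function (ch.f.). Since stable densities have no closed form, many estimators in use depend on the data only through such values. Their standard justification is that a fine enough grid of points loses little against maximum likelihood. That argument concerns a fixed interior parameter. It does not apply to the basic question of whether $\alpha=2$, that is, whether the variance is finite.

We obtain the following results for a sample of size $n$. The lower bounds hold for every function of the $k$ values, provided that the points are nonrandom and of size at most $\exp(n^{o(1)})$.
\begin{enumerate}
\item For fixed $k\ge2$, the smallest detectable value of $2-\alpha$ has order $n^{-1+1/(2k)}$. We find the exact limiting power envelope at this scale, and the optimal estimation rate on every larger shrinking neighborhood of $\alpha=2$.
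\item For every sequence $k\to\infty$, we find the critical scale, including its constant, and the power envelope.
\item The $k$ values can be made asymptotically sufficient for the local shape parameters if and only if $\liminf k/\log n\ge1/4$. Below this threshold the loss is given by an explicit curve.
\end{enumerate}

Estimation of stable laws from the ch.f.\ goes back to Press \cite{press} and Koutrouvelis \cite{kout}. Feuerverger and McDunnough \cite{fm} showed that finite grids come arbitrarily close to the Cram\'er--Rao bound; see \cite{zab} for a recent treatment. Growing grids and a continuum of points were considered by Kunitomo and Owada \cite{ko} and Carrasco and Florens \cite{cf}. The choice of points for two-point estimators is studied in \cite{ku,kl}.

Our starting point is the work of Matsui and Sueishi \cite{ms}. Following Brant \cite{brant}, they project the score on the span of $2k$ trigonometric functions. They prove that the resulting trigonometrically approximated maximum likelihood (TML) estimator is efficient at interior parameters if the grid is refined fast enough. In \cite[Remark 4.1 (iii)]{ms} they ask how it and its competitors behave near the boundary of the parameter space. Our lower bounds answer this at $\alpha=2$ for all finite-grid procedures at once. We also study the asymptotic variance of the TML estimator of $\alpha$ as $\alpha\uparrow2$, with fixed $|\beta|<1$. On the best grid of a fixed size $k$ it has order $(2-\alpha)^{(2k-2)/(2k-1)}$. On a suitable grid with $k/|\log(2-\alpha)|\to\infty$ it is equivalent to the Cram\'er--Rao bound.

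Earlier work at the boundary concerns the full likelihood. DuMouchel \cite{dm73,dm83} found that the information for $\alpha$ diverges and that maximum likelihood is superefficient at $\alpha=2$. Nagaev and Shkol'nik \cite{ns} and Matsui \cite{matsui} obtained the rate of divergence from an expansion of the density, of which Lemma \ref{lem:density} is a version. Locally best invariant tests are discussed in \cite{tmk}. In high-frequency statistics, Rei\ss\ \cite{reiss} and Bull \cite{bull} combine several frequencies or time scales to cancel a Gaussian component, and our estimator for fixed $k$ uses the same idea. We know of no earlier lower bound at the boundary that covers all grids and all statistics.

Two difficulties arise in proving such bounds. First, the points may cluster in any pattern. We show that no pattern makes a large observation essentially more visible than the one in which all points merge at the origin. The Tur\'an--Nazarov inequality \cite{nazarov} gives this only up to a factor $c^k$, which would destroy the constant $1/4$. Second, the limit experiments are not Gaussian, so the projected Fisher information does not bound the performance of nonlinear statistics. We therefore compare the laws of the $k$ values in total variation.

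Section \ref{sec:stat} states the growth inequality and defines the statistics. The main theorems are in Section \ref{sec:asy}, first for a fixed and then for a growing number of points. Section \ref{sec:tml} treats the TML estimator. Proofs and auxiliary results are collected in the Appendix.

\section{Statistics based on finitely many points}\label{sec:stat}
\subsection{Preliminary}
We use the continuous parametrization of \cite{ms}, with $\theta=(\mu,\sigma,\alpha,\beta)^\top$, and put $\Delta=2-\alpha$. For $1<\alpha\le2$ and $u>0$ the ch.f.\ is
\begin{equation}\label{chf}
\varphi(u;\theta)=\exp\Big\{i\mu u-(\sigma u)^\alpha+i\beta\tan\frac{\pi\Delta}{2}\,\big(\sigma u-(\sigma u)^\alpha\big)\Big\}.
\end{equation}
Let $X_1,\dots,X_n$ be i.i.d.\ with this law and let $\varphi_n(u)=n^{-1}\sum_je^{iuX_j}$. A \emph{grid} is a nonrandom set $U=\{0<u_1<\dots<u_k\}$, which may depend on $n$. We write
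\[
\varphi_n(U)=(\varphi_n(u_1),\dots,\varphi_n(u_k)),\qquad m=2k .
\]
A sequence of grids is \emph{moderate} if $\log(2+u_k)=n^{o(1)}$. No lower bound is imposed on the points or on their spacings.

The case $\mu=0$, $\sigma=2^{-1/2}$ is called \emph{standard}. Its density is $f_\Delta$, with $\beta$ suppressed, so that $f_0$ is the $N(0,1)$ density. Standardizing the data multiplies the grid by $\sqrt2\sigma$ and the values $\varphi_n(u_j)$ by nonrandom phases.

Throughout, $Z$ is $N(0,1)$ with distribution function $\Phi$. The norm of $L^2(f_0)$ is $\|\cdot\|$, and $H_0,H_1,\dots$ are its orthonormal Hermite polynomials. The letters $c,c'$ denote positive constants that may change from line to line. They may depend on $k$ only where $k$ is fixed.

\subsection{Growth of trigonometric sums}
Let $V$ be the span of $1$ and $\cos(u_jx),\sin(u_jx)$, $j\le k$. Take a real orthonormal basis $1,g_1,\dots,g_m$ of $V$ in $L^2(f_0)$ and put $g=(g_1,\dots,g_m)^\top$. Observing $\varphi_n(U)$ is the same as observing $\sum_jg(X_j)$, whose coordinates fluctuate on the scale $\sqrt n$ under $f_0$. One observation at $x$ should therefore be visible only if
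\[
K(x)=1+|g(x)|^2=\sup_{0\ne p\in V}|p(x)|^2/\|p\|^2
\]
is at least of order $n$. To bound $K$, define
\begin{equation}\label{Lambda}
\Lambda_m(x)=\int_0^{|x|}\Big(y-\sqrt{(y^2-4m)_+}\Big)\,dy .
\end{equation}

\begin{proposition}\label{prop:K}
For every grid of $k$ points and every $x\in\R$,\\
$(\mathrm i)$ $K(x)\le c\,m^5e^{\Lambda_m(x)}$, where $c$ is an absolute constant;\\
$(\mathrm{ii})$ $K(x)^{1/2}\le|x|^m/\sqrt{m!}+c_m(1+|x|)^{m-1}$, where $c_m$ depends only on $m$.
\end{proposition}

If $P$ is a polynomial of degree at most $m$, then
\begin{equation}\label{tan}
\cos^m(\tau x/2)\,P\big(2\tau^{-1}\tan(\tau x/2)\big)
\end{equation}
belongs to $V$ for $U=\{\tau,\dots,k\tau\}$. It tends to $P$, pointwise and in $L^2(f_0)$, as $\tau\to0$. Hence Proposition \ref{prop:K} also bounds $\sum_{j\le m}H_j^2$. Taking $P=H_m$ shows that the leading term of (ii) is sharp, and that for $|x|\ge2\sqrt m$ the bound (i) is sharp up to a power of $m$ (Lemma \ref{lem:hermite}).

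We define the \emph{radius} $R=R_{n,k}>0$ by
\begin{equation}\label{radius}
\Lambda_{2k}(R)=\log n .
\end{equation}
For $|x|\le2\sqrt m$ we have $\Lambda_m(x)=x^2/2$. For $x^2=2m(1+\cosh y)$ with $y\ge0$ we have $\Lambda_m(x)=m(1+y+e^{-y})$. It follows that
\[
2\log n\le R^2\le m\,n^{1/m},
\]
that $R^2=2\log n$ for $k\ge\frac14\log n$, and that $R^2\sim(2k/e)\,n^{1/(2k)}$ for $k=o(\log n)$. If $k/\log n\to\kappa\in(0,1/4]$, then $2\log n/R^2\to\mathcal E(\kappa)$, where
\begin{equation}\label{curve}
\kappa=\frac1{2(1+y+e^{-y})},\qquad \mathcal E(\kappa)=\frac{1+y+e^{-y}}{1+\cosh y},\qquad y\ge0 .
\end{equation}
The function $\mathcal E$ is continuous and increases strictly from $\mathcal E(0+)=0$ to $\mathcal E(1/4)=1$.

\subsection{The statistics}\label{subsec:def}
All our statistics use the grid $\{\tau,2\tau,\dots,k\tau\}$, and none requires knowledge of $\mu$, $\sigma$ or $\beta$.

First let $k\ge2$ be fixed. Define coefficients $c_j$ by
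\[
q(x):=(2-2\cos x)^k=\sum_{j=1}^kc_j(1-\cos jx),\qquad c_j=2(-1)^{j+1}\binom{2k}{k+j},
\]
and put
\[
\ell_n(u)=-\log|\varphi_n(u)|,\qquad Q_n=\sum_{j=1}^kc_j\ell_n(j\tau),\qquad h(\Delta)=\sum_{j=1}^kc_jj^{2-\Delta}.
\]
The population version of $Q_n/\ell_n(\tau)$ is $h(\Delta)$. For $0<\Delta<1$, the L\'evy--Khintchine formula for $|u|^\alpha$ gives
\[
h(\Delta)=\frac2\pi\,\Gamma(3-\Delta)\sin\frac{\pi\Delta}2\int_0^\infty q(y)y^{\Delta-3}dy .
\]
Thus $h(0)=0$ and $h'(0)>0$, so $h$ has a smooth inverse near $0$. We set
\begin{equation}\label{est}
\hat\alpha_n=2-h^{-1}\Big(\frac{Q_n}{\ell_n(\tau)}\Big),\qquad W_n=\frac{\sqrt n\,Q_n}{\sqrt{m!}\,(2\ell_n(\tau))^k},
\end{equation}
with $\hat\alpha_n=2$ when the inverse is undefined. For $k=2$ this is the estimator of Press \cite{press}.

Next let $k\to\infty$. We discard the points beyond the first $\lceil\frac14\log n\rceil$ and reduce $k$ and $m$ accordingly, which does not change $R$. Take $\tau=1/n$ and put
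\begin{gather*}
\hat\mu=\frac{\operatorname{Im}\varphi_n(\tau)}{\tau},\qquad \hat s^2=\frac{1-|\varphi_n(\tau)|^2}{\tau^2},\\
Y_j=\frac2{\tau\hat s}\tan\frac{\tau(X_j-\hat\mu)}2,\qquad C_j=\cos^m\frac{\tau(X_j-\hat\mu)}2 .
\end{gather*}
By \eqref{tan}, $\sum_jC_jP(Y_j)$ is a function of $\varphi_n(U)$ whenever $\deg P\le m$. Our test rejects normality if
\begin{equation}\label{test}
\sum_{j=1}^nC_jH_m(Y_j)>m^5\sqrt n .
\end{equation}
When $k^2/\log n\to\infty$, we have $\log R=o(k)$. In this case put $J=\lfloor(k/\log R)^{1/2}\rfloor$ and form the Hankel matrix
\[
M=\Big(\sum_{j=1}^nC_j\,(Y_j/R)^{a+b+1}H_{m-2J}(Y_j)\Big)_{0\le a,b<J}.
\]
Let $\hat N_\pm$ be the number of eigenvalues of $\pm M$ that exceed $m^5\sqrt n$. This adapts Hermite's classical method of counting real roots by a signature.

\section{Asymptotics at the normal boundary}\label{sec:asy}
\subsection{A fixed number of points}\label{subsec:fixed}
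We begin with estimation on the neighborhood $0\le\Delta\le d_n$.

\begin{theorem}\label{thm:rate}
Fix $k\ge2$. Let $n^{-1+1/(2k)}\le d_n\to0$ and put
\[
r_n=n^{-1/2}d_n^{(k-1)/(2k-1)} .
\]
$(\mathrm i)$ With $\tau=d_n^{1/(4k-2)}$ we have $\hat\alpha_n-\alpha=O_p(r_n)$, uniformly in $0\le\Delta\le d_n$, $|\beta|\le1$, $\mu\in\R$ and $\sigma$ in a compact subset of $(0,\infty)$.\\
$(\mathrm{ii})$ For any moderate grids, no estimator based on $\varphi_n(U)$ has error $o_p(r_n)$ uniformly in $0\le\Delta\le d_n$, even if $\mu$, $\sigma$ and $\beta=0$ are known.
\end{theorem}

On the smallest of these neighborhoods, $r_n=d_n=n^{-1+1/(2k)}$. Two points thus give the rate $n^{-3/4}$, three give $n^{-5/6}$, and so on. At this scale the testing problem has an exact solution. Let $\xi_k$ be positive stable and independent of $Z$, with
\[
\E e^{-s\xi_k}=\exp\{-\Gamma(1-1/k)s^{1/k}\},\qquad\text{and put}\qquad \xi_{k,t}=\frac{(t/2)^k}{\sqrt{(2k)!}}\,\xi_k .
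\]

\begin{theorem}\label{thm:envelope}
Fix $k\ge2$, $\mu$, $\sigma$, $\beta\in[-1,1]$ and a level $a\in(0,1)$. Suppose that $n^{1-1/(2k)}\Delta\to t\in[0,\infty)$.\\
$(\mathrm i)$ With $\tau=n^{-1/(4k)}/\log n$ we have $W_n\stackrel d\to Z+\xi_{k,t}$.\\
$(\mathrm{ii})$ Take any moderate grids and any tests based on $\varphi_n(U)$ whose rejection probability at $\Delta=0$ is at most $a+o(1)$. Then their power is at most
\[
\E\,\Phi\big(\Phi^{-1}(a)+\xi_{k,t}\big)+o(1).
\]
By $(\mathrm i)$, the test $W_n>\Phi^{-1}(1-a)$ attains this bound.
\end{theorem}

\begin{remark}
The grid has to move with $n$. For a fixed grid, $K$ is bounded. Then \eqref{D1} and Proposition \ref{prop:blind} show that the laws of $\varphi_n(U)$ at $\Delta=0$ and at $\Delta=o(n^{-1/2})$ merge in total variation, however many points the grid contains.
\end{remark}

\subsection{A growing number of points}\label{subsec:growing}
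Let $\Pi_{t,\beta}$ be the law of two independent Poisson variables with means $t(1+\beta)/2$ and $t(1-\beta)/2$. In the next theorem they arise as the numbers of standardized observations above $R$ and below $-R$.

\begin{theorem}\label{thm:poisson}
Fix $\mu$, $\sigma$ and $\beta\in[-1,1]$. Let $k\to\infty$ at any rate, let $R$ be given by \eqref{radius}, and suppose that $n\Delta/(2R^2)\to t\in[0,\infty)$.\\
$(\mathrm i)$ The rejection probability of the test \eqref{test} tends to $1-e^{-t}$.\\
$(\mathrm{ii})$ If $k^2/\log n\to\infty$, then $(\hat N_+,\hat N_-)\stackrel d\to\Pi_{t,\beta}$.\\
$(\mathrm{iii})$ For any moderate grids there are Markov kernels $\mathcal K_n$, not depending on $(\Delta,\beta)$, such that
\[
\big\|\Law(\varphi_n(U))-\mathcal K_n\Pi_{t,\beta}\big\|_{\TV}\to0 .
\]
If $\liminf k/\log n\ge1/4$, the same holds with the whole sample in place of $\varphi_n(U)$.
\end{theorem}

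Under normality both Poisson variables vanish. Hence, by (iii), a test of asymptotic level $a$ has limiting power at most $1-(1-a)e^{-t}$. The test \eqref{test}, randomized to have level $a$, attains this envelope.

Now fix $\mu,\sigma$ and consider the local model $\Delta=4t\log n/n$, with parameters $t\ge0$ and $|\beta|\le1$. We call $\varphi_n(U)$ \emph{asymptotically sufficient} if Markov kernels not depending on $(t,\beta)$ carry its law to that of the whole sample, with an error tending to $0$ in total variation for each $(t,\beta)$.

\begin{corollary}\label{cor:quarter}
There are moderate grids of $k=k_n$ points for which $\varphi_n(U)$ is asymptotically sufficient if and only if
\[
\liminf_{n\to\infty}\frac{k}{\log n}\ge\frac14 .
\]
If $k/\log n\to\kappa\in(0,1/4)$, the best limiting power at level $a$ over moderate grids is $1-(1-a)e^{-\mathcal E(\kappa)t}$, while that of the whole sample is $1-(1-a)e^{-t}$.
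\end{corollary}

\begin{proof}
If $\liminf k/\log n\ge1/4$, then $R^2\sim2\log n$, and we apply the kernel of Theorem \ref{thm:poisson} (iii) for the whole sample to $(\hat N_+,\hat N_-)$. This case also gives the envelope of the whole sample. If $k/\log n\to\kappa\in(0,1/4)$, then $n\Delta/(2R^2)\to\mathcal E(\kappa)t$, which gives the other envelope. Finally, suppose that $k\le\kappa\log n$ along a subsequence, with $0<\kappa<1/4$. Adding points until there are $\lfloor\kappa\log n\rfloor$ cannot lower the best power. Since $\mathcal E(\kappa)<1$, sufficiency fails.
\end{proof}

\section{Application to the TML estimator}\label{sec:tml}
Let $\theta$ be an interior parameter and let $k\ge2$. Write $\widetilde I(\theta)$ for the covariance matrix of the projection of the score on $V$. By \cite[Theorem 3.1]{ms}, the TML estimator of $\alpha$ has asymptotic variance $v(U)=[\widetilde I(\theta)^{-1}]_{33}$. We compare this with the Cram\'er--Rao bound $v^*=[I(\theta)^{-1}]_{33}$.

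\begin{theorem}\label{thm:tml}
Fix $\mu$, $\sigma$ and $|\beta|<1$. Let $\Delta\downarrow0$ and $L=\log(1/\Delta)$. Then $v^*\sim4\Delta L$, and the following hold, with infima over all grids of $k$ points.\\
$(\mathrm i)$ For fixed $k\ge2$, $\inf_Uv(U)\asymp\Delta^{(2k-2)/(2k-1)}$.\\
$(\mathrm{ii})$ If $k\le\kappa L$ with $0<\kappa<1/4$, then $\limsup v^*/\inf_Uv(U)\le\mathcal E(\kappa)<1$.\\
$(\mathrm{iii})$ If $k/L\to\infty$, there are equally spaced grids with $v(U)/v^*\to1$.
\end{theorem}

\begin{remark}
$(\mathrm i)$ The behavior of the Fisher information that underlies $v^*\sim4\Delta L$ is due to \cite{ns,matsui}. It is recovered in the proof.\\
$(\mathrm{ii})$ Unlike the results of Section \ref{sec:asy}, Theorem \ref{thm:tml} takes the limit in $n$ before the limit in $\Delta$. It does not determine the best efficiency of the TML estimator when $k/L$ has a finite limit $\kappa\ge1/4$.\\
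$(\mathrm{iii})$ Data-dependent grids, and the boundary $\beta=\pm1$ with fixed $\alpha<2$, are not treated in this paper.
\end{remark}

\appendix
\section{Supplementary results}
\subsection{Proof of Proposition \ref{prop:K}}
Here $V$ is taken over $\mathbb C$, which does not change $K$. It is spanned by $e^{z_jx}$, $0\le j\le m$, with distinct purely imaginary $z_j$ and $z_0=0$. Put $N=m+1$. The operator $D=d/dx$ acts on $V$ with eigenvalues $z_j$, and $e^{yD}$ is translation by $y$.

\emph{Step 1: a local bound.} We use the shift argument of Borwein and Erd\'elyi \cite{be}. The squared moduli of an orthonormal basis of $V$ in $L^2[0,\delta]$ have total integral $N$. So there is $y\in[0,\delta]$ with $|p(y)|^2\le(N/\delta)\int_0^\delta|p|^2$ for all $p\in V$. By translation invariance, $|p(x)|^2\le(N/\delta)\int_{x-\delta}^{x+\delta}|p|^2$ for all $x$. Taking $\delta=1/(1+|x|)$ gives
\begin{equation}\label{local}
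K(x)\le cN(1+|x|)e^{x^2/2}.
\end{equation}
This proves (i) for $|x|\le2\sqrt m$.

\emph{Step 2: a resolvent bound.} We claim that if $z\in\mathbb C$ and $|z-z_j|\ge s>0$ for all $j$, then
\begin{equation}\label{resolvent}
\|p\|^2\le N!\,e^{s^2}s^{-2N}\,\|(D-z)p\|^2,\qquad p\in V .
\end{equation}
The map $p(x)\mapsto e^{-zx}p(x+2\operatorname{Re}z)$ multiplies all norms by $e^{(\operatorname{Re}z)^2}$ and turns $D-z$ into $D$. It therefore suffices to prove \eqref{resolvent} with $z=0$ for $p=\sum_j\gamma_je^{w_jx}$, where the $N$ complex numbers $w_j$ satisfy $|w_j|\ge s$.

The Hermite coefficients of such a $p$ are $a_r=\sum_j\gamma_je^{w_j^2/2}w_j^r/\sqrt{r!}$, and $\|p'\|^2=\sum_rr|a_r|^2$. For an entire function $F(w)=\sum_rb_rw^r/\sqrt{r!}$, write
\[
\|F\|_*^2=\sum_r|b_r|^2=\frac1\pi\int_{\mathbb C}|F(w)|^2e^{-|w|^2}dA(w).
\]
Choose
\[
F(w)=\prod_{j=0}^m\Big(1-\frac w{w_j}\Big)\exp\Big(\frac{s^2w}{Nw_j}\Big).
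\]
Then $b_0=1$ and $\sum_ra_rb_r=\sum_j\gamma_je^{w_j^2/2}F(w_j)=0$. By Cauchy--Schwarz, $|a_0|^2\le(\|F\|_*^2-1)\sum_{r\ge1}|a_r|^2$, and hence $\|p\|^2\le\|F\|_*^2\|p'\|^2$.

H\"older's inequality gives $\|F\|_*^2\le\prod_j\|F_j\|_*^{2/N}$, where $F_j(w)=(1-w/w_j)^Ne^{s^2w/w_j}$. Since $F_j$ is a fixed function of $w/w_j$, its norm depends only on $|w_j|$ and decreases in it. Therefore
\[
\|F_j\|_*^2\le\frac{e^{s^2}}{\pi s^{2N}}\int_{\mathbb C}|w-s|^{2N}e^{-|w-s|^2}dA(w)=N!\,e^{s^2}s^{-2N},
\]
which proves \eqref{resolvent}.

\emph{Step 3: proof of} (i). Integrate $e^{yz}(z-D)^{-1}/(2\pi i)$ over the boundary of the union of the discs $|z-z_j|<s$. This boundary has length at most $2\pi Ns$, and $|\operatorname{Re}z|\le s$ on it. By \eqref{resolvent},
\[
\|e^{yD}\|^2\le N^2N!\,s^{-2m}e^{s^2+2s|y|}.
\]
Let $x\ge2\sqrt m$ and $s=(x-\sqrt{x^2-4m})/2\le\sqrt m$. From $K(x)\le K(2s)\|e^{(x-2s)D}\|^2$, \eqref{local} and Stirling's formula, we get
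\[
K(x)\le c\,m^5\exp\big\{m\log(m/s^2)-m+2sx-s^2\big\}.
\]
The exponent equals $2m$ at $x=2\sqrt m$. It is stationary in $s$, because $s^2-xs+m=0$, so its derivative in $x$ is $2s=\Lambda_m'(x)$. It thus equals $\Lambda_m(x)$. Since $K$ is even, (i) follows.

\emph{Step 4: proof of} (ii). Let $e_0=1,e_1,\dots,e_m$ be obtained from the $e^{z_jx}$ by the Gram--Schmidt process. Then $De_j=\sum_{l\le j}A_{lj}e_l$ with $A_{jj}=z_j$. The adjoint $D^*=x-D$ in $L^2(f_0)$ satisfies $\|D^*p\|^2=\|Dp\|^2+\|p\|^2$. Bessel's inequality for $D^*e_l$ therefore gives $\sum_r|A_{lr}|^2\le1+\sum_r|A_{rl}|^2$. Summing over $l<j$ and cancelling the common terms, we obtain
\begin{equation}\label{cut}
\sum_{l<j\le r}|A_{lr}|^2\le j .
\end{equation}
Put $G_j=(\sum_{l\le j}|e_l|^2)^{1/2}$, so that $G_0=1$ and $G_m^2=K$. By \eqref{cut}, $|(e^{-z_jx}e_j)'|\le\sqrt j\,G_{j-1}$, and by \eqref{local}, $|e_j(0)|^2\le cN$. Since $G_j\le|e_j|+G_{j-1}$, induction yields $G_j(x)\le|x|^j/\sqrt{j!}+c_m(1+|x|)^{j-1}$. \hfill$\square$

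\medskip
We note for later use that \eqref{cut} also gives $\|D\|\le u_k+m$ on $V$.

\begin{lemma}\label{lem:hermite}
If $1\le l\le m$ and $x\ge2\sqrt m$, then $H_l(x)>0$ and
\[
H_l(x)^2\ge\frac{e^{\Lambda_l(x)}}{e\sqrt l}\ge\frac{e^{\Lambda_m(x)}}{e\sqrt l\;x^{2(m-l)}} .
\]
\end{lemma}

\begin{proof}
For $0\le y\le m$ put $\varrho_y=(x+\sqrt{x^2-4y})/2$, which decreases in $y$ and satisfies $\varrho_y=x-y/\varrho_y$. The ratios $b_j=\sqrt j\,H_j(x)/H_{j-1}(x)$ satisfy $b_1=x$ and $b_{j+1}=x-j/b_j$. By induction, $b_{j+1}\ge\varrho_j$. Hence $H_l(x)>0$ and $\log(l!\,H_l(x)^2)\ge2\int_0^l\log\varrho_y\,dy$. Differentiating \eqref{Lambda} gives $\partial_y\Lambda_y(x)=\log(\varrho_y^2/y)$, and $\Lambda_0=0$. The first inequality now follows from $l!\le e\sqrt l\,(l/e)^l$, and the second from $\varrho_y^2/y\le x^2$ for $y\ge1$.
\end{proof}

\subsection{The density near the normal}
Put $\dot f_\Delta=\partial f_\Delta/\partial\Delta$ and $\lambda(x)=\frac12(1+\beta\operatorname{sign}x)|x|^{-3}$.

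\begin{lemma}\label{lem:density}
Uniformly in $0\le\Delta\le1/4$ and $|\beta|\le1$, the function $\dot f_\Delta$ is bounded, and for $|x|\ge1$,
\begin{align*}
\dot f_\Delta(x)&=|x|^\Delta\lambda(x)\{1+O(\Delta\log|2x|)\}+O(\Delta|x|^{-3}+|x|^{-7/2}),\\
f_\Delta(x)-f_0(x)&=\Delta|x|^\Delta\lambda(x)\{1+O(\Delta)\}+O(\Delta^2|x|^{-3}+\Delta|x|^{-7/2}).
\end{align*}
\end{lemma}

\begin{proof}
Let $\psi$ be the exponent in \eqref{chf} in the standard case. Then
\[
\dot f_\Delta(x)=\frac1\pi\operatorname{Re}\int_0^\infty e^{-iux}\dot\psi(u)e^{\psi(u)}du ,
\]
which is bounded. By reflection we may take $x\ge1$. In the sector $-\pi/8\le\arg u\le0$, with $r=|u|$, we have
\[
\operatorname{Re}\psi\le-cr^\alpha+c'r,\qquad|\psi|\le c(\Delta r+r^\alpha),\qquad|\dot\psi|\le c(r+r^3).
\]
Rotate the contour to $\arg u=-\pi/8$ and replace $e^\psi$ by $1$. The error is at most
\[
c\int_0^\infty e^{-c'xr}(r+r^3)(\Delta r+r^\alpha)\,dr\le c(\Delta x^{-3}+x^{-7/2}).
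\]
On this ray, $\int e^{-iux}u^\gamma du=\Gamma(1+\gamma)(ix)^{-1-\gamma}$. Hence
\[
\frac1\pi\operatorname{Re}\int e^{-iux}\psi(u)\,du=\frac{2^{\Delta/2}}\pi\,\Gamma(3-\Delta)\sin\frac{\pi\Delta}2\;x^\Delta\lambda(x).
\]
The coefficient of $x^\Delta\lambda(x)$ is smooth and equals $\Delta+O(\Delta^2)$. The main term of $\dot f_\Delta$ is the $\Delta$-derivative of this expression, which gives the first formula. Integration in $\Delta$ gives the second.
\end{proof}

In particular,
\begin{equation}\label{D1}
|f_\Delta(x)-f_0(x)|\le c\Delta(1+|x|)^{\Delta-3},\qquad x\in\R .
\end{equation}
If $\rho\to\infty$ and $\Delta\log\rho\to0$, the lemma also yields
\begin{gather}
|\dot f_\Delta(x)|\le c(1+|x|)^{-3}\quad(|x|\le\rho),\qquad\int_{|x|>\rho}|\dot f_\Delta|\le c\rho^{-2},\label{D2}\\
\int_{|x|>\rho}|f_\Delta-f_0-\Delta\lambda|\le c\Delta\rho^{-2}(\Delta\log\rho+\rho^{-1/2}),\label{D3}\\
\int_{|x|>\rho}\frac{\dot f_\Delta^2}{f_\Delta}\le\frac{1+o(1)}{2\Delta\rho^2}\qquad(\Delta>0,\ |\beta|<1\text{ fixed}).\label{D4}
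\end{gather}
For \eqref{D4} we use that $f_\Delta\ge(1-o(1))\Delta|x|^\Delta\lambda$ on $|x|>\rho$.

We shall compare $f_\Delta$ with the contaminated normal density
\[
f^\rho=\Big(1-\frac\Delta{2\rho^2}\Big)f_0+\Delta\lambda\mathbf 1_{\{|x|>\rho\}} .
\]
The difference splits into three terms,
\begin{equation}\label{three}
f_\Delta-f^\rho=(f_\Delta-f_0)\mathbf 1_{\{|x|\le\rho\}}+(f_\Delta-f_0-\Delta\lambda)\mathbf 1_{\{|x|>\rho\}}+\frac\Delta{2\rho^2}f_0 .
\end{equation}

\subsection{Comparison in total variation}\label{subsec:tv}
Put $b=2\sqrt m+c_0\sqrt{\log m}$ and $B=[-b,b]$. By Proposition \ref{prop:K} (i), $Kf_0\le cm^5e^{-(|x|-2\sqrt m)^2/2}$ for $|x|\ge2\sqrt m$. We may therefore fix an absolute $c_0$ such that $\int_{B^c}Kf_0\le1/2$. Then
\begin{equation}\label{core}
\int_B|p|^2f_0\ge\tfrac12\|p\|^2,\qquad p\in V .
\end{equation}
Let $\nu$ be the density $f_0$ conditioned on $B$, so that $f_0\le\nu\le2f_0$ on $B$.

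We quote two inequalities. Let $p(x)=\sum_{j=1}^N\gamma_je^{i\omega_jx}$ with arbitrary real $\omega_j$, let $I$ be a bounded interval, and let $E\subset I$ have positive measure. Then, with an absolute constant $c$,
\begin{align}
\sup_I|p|^2&\le\frac{cN^2}{|I|}\int_I|p|^2&&\text{(Erd\'elyi \cite{erdelyi})},\label{erd}\\
\sup_I|p|&\le\Big(\frac{c|I|}{|E|}\Big)^{N-1}\sup_E|p|&&\text{(Nazarov \cite{nazarov})}.\label{naz}
\end{align}

In the rest of this subsection we assume that
\begin{equation}\label{sub}
\text{the grids are moderate and }4k\le(1-\eta)\log n\text{ for a fixed }\eta\in(0,1).
\end{equation}
Since $b^2/2=2m+O(\sqrt{m\log m})$, this implies $f_0(b)\ge n^{-1+\eta-o(1)}$.

\begin{lemma}\label{lem:smooth}
Assume \eqref{sub}. Let $n'=\lceil n/8\rceil$ and $T=n^{-1/2}\sum_{j\le n'}g(X_j')$, where the $X_j'$ are i.i.d.\ with density $\nu$. For every sequence $\delta_n\downarrow0$,
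\[
\sup_{|z|\le\delta_n/m}\|\Law(T+z)-\Law(T)\|_{\TV}\to0 .
\]
\end{lemma}

\begin{proof}
For $\zeta\in\R^m$ put $p=\zeta^\top g$ and $\chi(\zeta)=\int e^{ip}\nu$. By \eqref{core}, $\var_\nu p\ge|\zeta|^2/2$. We first give three bounds on $\chi$.

(a) If the oscillation of $p$ on $B$ is at most $1$, then
\[
1-|\chi|^2=\E\big[1-\cos(p(X_1')-p(X_2'))\big]\ge|\zeta|^2/3 .
\]

(b) Suppose that the oscillation exceeds $1$. Starting from the left, cut $B$ into intervals on which the oscillation is exactly $1$, and extend the last piece to the left until it has this property. Almost every point is covered once or twice. Let $I$ be one of the intervals and let $\vartheta\in\R$. Either $p$ stays at distance at least $1$ from $\vartheta+2\pi\mathbb Z$ on $I$, or $1/2\le\sup_I|p-\vartheta'|\le2$ for some $\vartheta'\in\vartheta+2\pi\mathbb Z$. In both cases, using \eqref{erd} in the second, $\int_I(1-\cos(p-\vartheta))\ge c|I|/m^2$. Summing over $I$ and minimizing over $\vartheta$, we get
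\[
1-|\chi|\ge cf_0(b)/m^2\ge n^{-1+\eta-o(1)} .
\]

(c) Let $|\zeta|\ge1$ and $s=|\zeta|^{2/3}$, and write
\[
\chi=\int e^{ip}\frac{s^2}{p'^2+s^2}\,\nu-i\int(e^{ip})'\frac{p'}{p'^2+s^2}\,\nu .
\]
Integration by parts bounds the second term by $c/s+c\|p''\|/s^2\le c(u_k+m)^2|\zeta|^{-1/3}$. The first term is at most $|\zeta|^{-1/3}+c|E|$, where $E=\{x\in B:|p'|\le|\zeta|^{5/6}\}$. The variance bound gives $\sup_B|p'|\ge|\zeta|/(3b)$, so $|E|\le cb^2|\zeta|^{-1/(6m)}$ by \eqref{naz}. Altogether, $|\chi|\le c_1(u_k+m)^2|\zeta|^{-1/(6m)}$ with an absolute $c_1\ge2$. Hence
\[
|\chi(\zeta)|\le|\zeta|^{-1/(12m)}\qquad\text{for }|\zeta|\ge\zeta_0:=\{c_1(u_k+m)^2\}^{12m},
\]
and $\log\zeta_0=n^{o(1)}$ by \eqref{sub}.

The ch.f.\ of $T$ is $\chi(\zeta/\sqrt n)^{n'}$. Use (a) and (b) on the ball $|\zeta|\le\sqrt n\,\zeta_0$, whose volume is at most $\exp(n^{o(1)})$, and (c) outside it. For large $n$, the modulus of the ch.f.\ is then at most $e^{-c|\zeta|^2}$ plus a function with integral at most $\exp(-n^{\eta/2})$. In particular, $T-\E T$ has a density $\omega$.

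Put $A=\min(\delta_n^{-1/2},\log n)$, so that $A\to\infty$. Fix a Schwartz function $w$ on $\R$ whose Fourier transform equals $1$ on $[-1,1]$. For $0<|z|\le\delta_n/m$, let
\[
\omega_1(y)=\int\omega\Big(y-\frac{s}{Am}\frac z{|z|}\Big)w(s)\,ds .
\]
Then $\int|\omega_1(y-z)-\omega_1(y)|\,dy\le Am|z|\int|w'|\le c/A$. It remains to show that $\int|\omega-\omega_1|\to0$. The two Fourier transforms agree on $|\zeta|\le Am$, so
\[
\int_{|y|\le Am}|\omega-\omega_1|\le(cAm)^m\big\{e^{-c'A^2m^2}+\exp(-n^{\eta/2})\big\}\to0 .
\]
Finally, $\E|T-\E T|^2\le2m$, so Markov's inequality gives $\int_{|y|>Am}(\omega+|\omega_1|)\le c/A$.
\end{proof}

\begin{proposition}\label{prop:blind}
Assume \eqref{sub}. Let $f$ and $f^*$ be densities, depending on $n$, such that $\min(f,f^*)\ge f_0/2$ on $B$ and
\begin{equation}\label{blind}
n\int\min\big(1,m\sqrt{K/n}\,\big)\,|f-f^*|\to0 .
\end{equation}
Then the total variation distance between the laws of $\varphi_n(U)$ under $f$ and under $f^*$ tends to $0$.
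\end{proposition}

\begin{proof}
Both densities dominate $\nu/4$. Construct i.i.d.\ pairs $(X_j,X_j^*)$ with marginals $f$ and $f^*$ as follows. With probability $1/4$ the pair is \emph{marked}, and $X_j=X_j^*$ is drawn from $\nu$. Otherwise it is drawn from a maximal coupling of the remaining parts. Put $z=n^{-1/2}\sum_j(g(X_j)-g(X_j^*))$. By subadditivity, $\E\min(1,m|z|)$ is at most the left side of \eqref{blind}. Hence, for some $\delta_n\downarrow0$ and with probability tending to $1$, we have $|z|\le\delta_n/m$ and at least $n'$ pairs are marked.

Condition on the marks and on all pairs except the first $n'$ marked ones. This fixes $z$. The two normalized sums of $g$ are then translates of the vector $T$ of Lemma \ref{lem:smooth} that differ by $z$, and the lemma applies.
\end{proof}

\section{Proofs for Section \ref{subsec:fixed}}
Here $k\ge2$ is fixed, so $K^{1/2}\le c(1+|x|)^m$ and $B$ is a fixed interval. We work in the standard case. For the statistics \eqref{est}, standardization only multiplies $\tau$ by $\sqrt2\sigma$, which does not affect the arguments. Let $\P_n$ denote the sample average, and put $\ell(u)=-\log|\varphi(u)|$ and
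\[
p_0(x)=\sum_{j=1}^kc_j\big(1-e^{j^2\tau^2/2}\cos j\tau x\big)=\E\,q(\tau(x+iZ)).
\]
We have $\E(x+iZ)^m=\sqrt{m!}\,H_m(x)$. Also $|q(z)|\le|z|^me^{k|\operatorname{Im}z|}$ and $|q(z)-z^m|\le c|z|^{m+2}e^{k|\operatorname{Im}z|}$. Thus $\int p_0f_0=0$ and, for $\tau\le1$,
\begin{equation}\label{p0}
\begin{split}
|p_0(x)|&\le c\min\{1,\tau^m(1+|x|)^m\},\\
\tau^{-m}p_0(x)&=\sqrt{m!}\,H_m(x)+O(\tau^2(1+|x|)^{m+2}).
\end{split}
\end{equation}
In both proofs, $\tau\to0$, $\sqrt n\,\tau\to\infty$ and $\Delta\log(1/\tau)\to0$. For $u=j\tau$ with $j\le k$, it follows from \eqref{chf} that
\begin{equation}\label{small}
\varphi(u)e^{u^2/2}=1+O(\Delta\tau),\qquad\E\Big|\frac{\varphi_n(u)}{\varphi(u)}-1\Big|^2=\frac{e^{2\ell(u)}-1}n=O\Big(\frac{\tau^2}n\Big).
\end{equation}
In particular, $2\ell_n(\tau)/\tau^2\to1$ in probability.

\subsection{Proof of Theorem \ref{thm:rate}}
(i) Put $p_j(x)=\operatorname{Re}\{1-e^{ij\tau x}/\varphi(j\tau)\}$ for $1\le j\le k$. These functions have mean zero. By \eqref{small}, they have variance $O(\tau^2)$, and
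\[
\ell_n(j\tau)-\ell(j\tau)=\P_np_j+O_p(\tau^2/n).
\]
Since $\sum_jc_j\ell(j\tau)=h(\Delta)\ell(\tau)$, we obtain
\[
Q_n-h(\Delta)\ell_n(\tau)=\P_n\bar p+O_p(\tau^2/n),\qquad\bar p=\sum_{j=1}^kc_jp_j-h(\Delta)p_1 .
\]
By \eqref{small}, $\sum_jc_jp_j=p_0+O(\Delta\tau)$ uniformly in $x$. Together with $h(\Delta)=O(\Delta)$, \eqref{p0} and \eqref{D1}, this gives
\begin{equation}\label{varp}
\var\bar p\le c(\tau^{2m}+\Delta\tau^2).
\end{equation}
Divide by $\ell_n(\tau)$ and apply $h^{-1}$ to get
\[
\hat\alpha_n-\alpha=O_p\big(n^{-1/2}(\tau^{m-2}+\sqrt{d_n}/\tau)+n^{-1}\big)=O_p(r_n).
\]
All the bounds are uniform over the stated parameter set.

(ii) Suppose that an estimator has error $o_p(r_n)$ uniformly. Then there is $0<\vep=o(r_n)$ such that it distinguishes $\Delta=d_n/2$ from $\Delta'=\Delta+\vep$ with error probabilities tending to $0$. Note that $\Delta'\le d_n$ for large $n$, because $r_n\le d_n$. We show that the two laws of $\varphi_n(U)$ merge, which is a contradiction.

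Put $\rho=d_n^{-1/(2m-2)}$, so that $\sqrt n\,r_n=\rho^{2-m}=\rho\sqrt{d_n}$. Let $f^*=f_{\Delta'}$ on $|x|>\rho$ and $f^*=(1+\delta)f_\Delta$ on $|x|\le\rho$, where $\delta$ makes $f^*$ a density. By \eqref{D2}, $|\delta|\le c\vep\rho^{-2}$ and
\[
\sqrt n\int K^{1/2}|f_{\Delta'}-f^*|\le c\sqrt n\,\vep\rho^{m-2}\to0 .
\]
Both densities tend to $f_0$ uniformly on $B$. By Proposition \ref{prop:blind}, we may replace $f_{\Delta'}$ by $f^*$. Next, Cauchy--Schwarz in the parameter and \eqref{D4} give
\[
n\int\big(\sqrt{f^*}-\sqrt{f_\Delta}\big)^2\le n\delta^2+\frac{cn\vep^2}{d_n\rho^2}\to0 .
\]
Thus even the whole samples from $f^*$ and $f_\Delta$ merge in total variation. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:envelope}}
Put $\rho=n^{1/(2m)}/\log n$, so that $n\Delta/\rho^2=O(\log^2n)$. By \eqref{D1} and \eqref{D3}, the three terms of \eqref{three} contribute to \eqref{blind} at most
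\[
c\sqrt n\,\Delta\rho^{m-2}=O((\log n)^{2-m}),\qquad c(\log n)^2(\Delta\log\rho+\rho^{-1/2}),\qquad c\sqrt n\,\Delta\rho^{-2}.
\]
All three tend to $0$. By Proposition \ref{prop:blind}, we may assume in both parts that the sample is drawn from $f^\rho$.

Such a sample consists of $N=O_p(\log^2n)$ outliers $O_1,\dots,O_N$, with $|O_j|>\rho$, and $n-N$ standard normal variables. Given $N$, the two groups are independent. Put $\Xi_n=(n\,m!)^{-1/2}\sum_jO_j^m$ and $t_n=n^{1-1/m}\Delta$. Then
\[
\E e^{-s\sqrt{m!}\,\Xi_n}=\Big(1-\frac{t_n}n\int_{1/\log n}^\infty(1-e^{-sy^m})\frac{dy}{y^3}\Big)^n\to\exp\Big\{-\frac t2\,\Gamma\Big(1-\frac1k\Big)s^{1/k}\Big\}.
\]
Hence $\Xi_n\stackrel d\to\xi_{k,t}$, and in particular $\max_j|O_j|=O_p(n^{1/(2m)})$.

(i) Under $f_\Delta$, \eqref{small} gives $\E|\varphi_n(u)e^{u^2/2}-1|^2=O(\tau^2/n)$ on the grid, because $\Delta^2=O(1/n)$. Expanding the logarithm and using $\sum_jc_jj^2=0$, we get $Q_n=\P_np_0+O_p(\tau^2/n)$. As $\sqrt n\,\tau^{m-2}\to\infty$,
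\[
W_n=(1+o_p(1))\,\frac{\sqrt n\,\P_np_0}{\tau^m\sqrt{m!}}+o_p(1).
\]
The fraction is a function of $\varphi_n(U)$, so its limit law may be computed under $f^\rho$. By \eqref{p0}, the outliers contribute $(1+o_p(1))\Xi_n$. Given the outliers, the contribution of the normal variables is asymptotically $N(0,1)$, since $p_0/(\tau^m\sqrt{m!})$ is centered and tends to $H_m$ in $L^2(f_0)$. This proves (i).

(ii) Let $T_0=n^{-1/2}\sum_{j\le n_0}g(Z_j)$, where the $Z_j$ are i.i.d.\ $N(0,1)$ and $n_0/n\to1$. The third moments of $g(Z)$ are bounded uniformly over grids, so $T_0\stackrel d\to N(0,I_m)$. This convergence holds in total variation. Indeed, let $G\sim N(0,I_m)$ be independent of $T_0$. By Scheff\'e's lemma, $T_0+\delta_nG$ converges to $N(0,I_m)$ in total variation if $\delta_n\downarrow0$ slowly enough. By Lemma \ref{lem:smooth} and the marking in the proof of Proposition \ref{prop:blind}, its law merges with that of $T_0$.

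Regard the test as a $[0,1]$-valued function $\phi_n$ of $n^{-1/2}\sum_jg(X_j)$. We conclude that $\E\phi_n(G)\le a+o(1)$, and that the power is $\E\phi_n(G+z)+o(1)$, where $z=n^{-1/2}\sum_jg(O_j)$ is independent of $G$. By the Neyman--Pearson lemma, applied for each value of $z$, the power is at most $\E\Phi(\Phi^{-1}(a)+|z|)+o(1)$. Proposition \ref{prop:K} (ii) gives $|z|\le(1+o(1))\Xi_n$, which completes the proof. \hfill$\square$

\section{Proofs for Section \ref{subsec:growing}}
We write $\Lambda=\Lambda_m$ and let $X_j$ denote the standardized observations. Since $k\to\infty$, we have $R=n^{o(1)}$ and $\Delta\le n^{-1+o(1)}$. From \eqref{Lambda}, $|\Lambda'|\le2\sqrt m$ everywhere, and $\Lambda'(x)\ge2m/x$ for $x\ge2\sqrt m$. Hence
\begin{equation}\label{inside}
e^{\Lambda(x)/2}\le\sqrt n\,\min\Big\{1,\Big(\frac{\max(|x|,2\sqrt m)}R\Big)^m\Big\},\qquad|x|\le R .
\end{equation}

\subsection{Proof of Theorem \ref{thm:poisson} (i) and (ii)}
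Recall that here $k\le\lceil\frac14\log n\rceil$, so $4m\le R^2(1+4/\log n)$. Call $X_j$ an outlier if $|X_j|>R$. Since $n\P(|Z|>R)\to0$, \eqref{D3} shows that the outliers divided by $R$ converge to a Poisson process with intensity $2t\lambda(y)\,dy$ on $|y|>1$. In particular, the numbers $N_\pm$ of positive and negative outliers converge in law to $\Pi_{t,\beta}$. We show that, with probability tending to $1$, the test rejects exactly when $N_++N_->0$, and that $\hat N_\pm=N_\pm$ in case (ii).

\emph{Step 1: studentization.} We have $\max_j|X_j|=O_p(R)$. Since $\tau=1/n$, the statistics $\hat\mu$ and $\hat s^2$ differ from the sample mean and variance of the original data by $O_p(R^4/n^2)$. By \eqref{D1}, the variable $X_1$ truncated at a fixed multiple (at least $1$) of $R$ has mean $o(n^{-1/2})$, second moment $1+o(n^{-1/2})$ and bounded fourth moment. So $\hat\mu$ and $\hat s$ estimate $\mu$ and $\sqrt2\sigma$ with error $O_p(n^{-1/2})$. Uniformly in $j$, therefore,
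\begin{equation}\label{student}
|Y_j-X_j|\le O_p(n^{-1/2})(1+|X_j|),\qquad C_j=1+O_p(n^{-1}).
\end{equation}

\emph{Step 2: the observations in $[-R,R]$.} Put $\mathbf H=(H_1,\dots,H_m)^\top$. Proposition \ref{prop:K} (i) and $H_j'=\sqrt jH_{j-1}$ give $|\mathbf H|\le cm^{5/2}e^{\Lambda/2}$ and $|\mathbf H'|\le cm^3e^{\Lambda/2}$. By \eqref{inside} and \eqref{D1},
\[
\int_{|x|\le R}e^{\Lambda/2}|f_\Delta-f_0|\le\frac{cm\Delta\sqrt n}{R^2}\le\frac{cm}{\sqrt n},\qquad\int_{|x|\le R}e^{\Lambda}|f_\Delta-f_0|\le cm .
\]
Also $|\int_{|x|\le R}\mathbf Hf_0|=|\int_{|x|>R}\mathbf Hf_0|\le\sqrt{m/n}$ by Cauchy--Schwarz. So $\mathbf H(X_1)\mathbf 1_{\{|X_1|\le R\}}$ has mean $O(m^{7/2}/\sqrt n)$ and second moment $O(m^6)$, and the sum of $n$ copies is $O_p(m^{7/2}\sqrt n)$.

By \eqref{student} and $|\Lambda'|\le2\sqrt m$, replacing $\mathbf H(X_j)$ by $C_j\mathbf H(Y_j)$ changes this sum by at most
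\[
O_p(m^3n^{-1/2})\sum_{|X_j|\le R}(1+|X_j|)e^{\Lambda(X_j)/2}=O_p(m^3\sqrt n).
\]
Here each summand has mean at most $c+cRm/\sqrt n$, because $\Lambda(x)\le x^2/2$. By expansion in Hermite polynomials,
\begin{equation}\label{noise}
\sup_P\Big|\sum_{|X_j|\le R}C_jP(Y_j)\Big|=O_p(m^{7/2}\sqrt n),
\end{equation}
where $P$ ranges over the polynomials of degree at most $m$ with $\int Pf_0=0$ and $\|P\|\le2$.

This class contains $H_m$. In case (ii) put $l=m-2J$, and note that $J\to\infty$ and $J\log R=o(m)$. For large $n$ the class also contains $(x/R)^rH_l(x)$ for all $r<2J$. Indeed, $r<l$, and the three-term recurrence bounds the norm by $(2\sqrt m/R)^r\le(1+4/\log n)^J\to1$. So the observations in $[-R,R]$ contribute to $M$ a matrix of operator norm $O_p(m^{9/2}\sqrt n)$.

\emph{Step 3: the outliers.} Put $y_j=Y_j/R$. For $\vep>0$, consider the event that there are at most $1/\vep$ outliers and that their values $y_j$ are $\vep$-separated and satisfy $1+\vep\le|y_j|\le1/\vep$. By the Poisson convergence and \eqref{student}, the lower limit of its probability tends to $1$ as $\vep\downarrow0$.

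On this event, for large $n$, each outlier satisfies $|Y_j|\ge2\sqrt m$ and $\Lambda(Y_j)\ge\log n+c_\vep m$ with some $c_\vep>0$. By Lemma \ref{lem:hermite} and evenness,
\[
H_m(Y_j)\ge\sqrt n\,e^{c_\vep m/3},\qquad\text{and in case (ii)}\quad H_l(Y_j)\ge\sqrt n\,e^{c_\vep m/3}.
\]
Together with \eqref{noise}, the first bound proves (i).

For (ii), the outliers contribute to $M$ the matrix $\sum_jw_jv_jv_j^\top$, where $v_j=(1,y_j,\dots,y_j^{J-1})^\top$ and $w_j=C_jy_jH_l(Y_j)$ has the sign of $X_j$. The matrix with columns $v_j$ contains a square Vandermonde block. Its least singular value is therefore bounded below in terms of $\vep$. By Sylvester's law of inertia, $\sum_jw_jv_jv_j^\top$ has $N_+$ positive and $N_-$ negative eigenvalues, and their moduli are at least $c_\vep'\min_j|w_j|$. This is of larger order than $m^5\sqrt n$, while the rest of $M$ has norm $o_p(m^5\sqrt n)$. Weyl's inequality gives $\hat N_\pm=N_\pm$ on the event, up to a probability tending to $0$. \hfill$\square$

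\subsection{Proof of Theorem \ref{thm:poisson} (iii)}
Given $(N_+,N_-)$, draw $N_\pm$ points from the density $2R^2|x|^{-3}$ on $\pm(R,\infty)$, add $n-N_+-N_-$ standard normal points, and permute at random. The output is arbitrary if $N_++N_->n$. This kernel does not depend on $(\Delta,\beta)$. It produces an i.i.d.\ sample from $f^R$ when $(N_+,N_-)$ are multinomial counts with cell probabilities $\Delta(1\pm\beta)/(4R^2)$. These counts converge to $\Pi_{t,\beta}$ in total variation. It thus suffices to show that $f_\Delta$ may be replaced by $f^R$. Passing to subsequences, we may assume that $4k/\log n$ has a limit in $[0,\infty]$.

Suppose first that the limit is less than $1$, so that \eqref{sub} holds. By \eqref{D1} and $\Delta=o(f_0(b))$, both densities are at least $f_0/2$ on $B$. We check \eqref{blind} using \eqref{three} with $\rho=R$. The second term contributes $o(1)$ by \eqref{D3}. The third contributes at most $cm^{3/2}/\sqrt n$, since $\int Kf_0=m+1$. For the first, split the integral at $|x|=2\sqrt m$. Proposition \ref{prop:K} (i), \eqref{D1} and \eqref{inside} bound its contribution by
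\[
cR^2m^{7/2}e^mn^{-1/2}+c\int_0^1\min(1,cm^{7/2}y^m)\,y^{-3}dy .
\]
The first summand is at most $n^{-\eta/2+o(1)}$, and the second tends to $0$ because $m\to\infty$. So Proposition \ref{prop:blind} applies.

Suppose next that the limit is at least $1$, so that $R^2\sim2\log n$. Fix $\vep\in(0,1/2)$. We bound $(\sqrt{f_\Delta}-\sqrt{f^R})^2$ by $(f_\Delta-f^R)^2/f^R$ on $|x|\le(1-\vep)R$, and by $|f_\Delta-f^R|$ elsewhere. By \eqref{D1}, \eqref{D3} and \eqref{three},
\[
n\int\big(\sqrt{f_\Delta}-\sqrt{f^R}\big)^2\le cn\Delta^2Re^{(1-\vep)^2R^2/2}+c\vep+o(1)=c\vep+o(1).
\]
As $\vep$ is arbitrary, the laws of the two whole samples merge in total variation. \hfill$\square$

\section{Proof for Section \ref{sec:tml}}
We work in the standard case. By the definition of $\widetilde I$ as the covariance of a projection,
\begin{equation}\label{variational}
v(U)=\min\{\var p:\ p\in V,\ \nabla_\theta\E_\theta p=\nabla_\theta\Delta\},\qquad
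\widetilde I_{33}=\sup_{0\ne p\in V}\frac{(\int p\dot f_\Delta)^2}{\int p^2f_\Delta}.
\end{equation}
Moreover, $v(U)\ge1/\widetilde I_{33}$ and $v(U)\ge v^*\ge1/I_{33}$.

\emph{Lower bounds.} Take $\rho^2=2(1-\vep)L$. By \eqref{D1}, $f_\Delta\ge f_0/2$ on $|x|\le\rho$. By \eqref{D2}, this interval contributes $O(\Delta^{\vep-1})$ to $I_{33}$. Adding \eqref{D4} and letting $\vep\downarrow0$, we get
\begin{equation}\label{CR}
v^*\ge(1-o(1))\,4\Delta L .
\end{equation}

Now let $k\le\kappa L$ with $\kappa<1/4$. Then $f_0(b)\ge\Delta^{4\kappa+o(1)}$, so $f_\Delta\ge f_0/2$ on $B$. By \eqref{core}, which holds for every grid, $\|p\|^2\le4\int p^2f_\Delta$ on $V$. Split $\int p\dot f_\Delta$ at $|x|=\rho$, where $\rho\to\infty$ and $\Delta\log\rho\to0$. Then \eqref{D2} and \eqref{D4} give
\[
\widetilde I_{33}^{1/2}\le c\int_{|x|\le\rho}\frac{K(x)^{1/2}}{(1+|x|)^3}\,dx+\frac{1+o(1)}{\rho\sqrt{2\Delta}} .
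\]
For fixed $k$ the integral is $O(\rho^{m-2})$. The choice $\rho=\Delta^{-1/(2m-2)}$ gives the lower bound in (i).

For (ii), take $\rho^2=2(1-\vep)L/\mathcal E(\kappa)$. The function $\Lambda_m$ increases with $m$ and satisfies $\Lambda_{sm}(\sqrt s\,x)=s\Lambda_m(x)$. Since $\Lambda_{2\kappa}(\sqrt{2/\mathcal E(\kappa)})=1$, we have $\Lambda_m(\rho)\le(1-\vep')L$ for some $\vep'>0$. By Proposition \ref{prop:K} (i), the integral is $O(L^{5/2}\Delta^{-(1-\vep')/2})$, which is negligible against the other term. So $v(U)\ge(1-o(1))\,2\Delta\rho^2$ uniformly in $U$. This gives (ii) once $v^*\sim4\Delta L$ is proved.

\emph{Upper bound in} (i). Take $\tau=\Delta^{1/(2m-2)}$ and the function $\bar p$ from the proof of Theorem \ref{thm:rate}. With $p_j$ held fixed, $\nabla_\theta\E_\theta p_j=\nabla_\theta\ell(j\tau)$. Hence $\nabla_\theta\E_\theta\bar p=\ell(\tau)h'(\Delta)\nabla_\theta\Delta$. By \eqref{variational} and \eqref{varp}, $v(U)\le c\tau^{2m-4}=c\Delta^{(2k-2)/(2k-1)}$.

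\emph{Proof of} (iii). Adding points cannot increase $v(U)$, so we may assume $k\le L^2$. Fix $\vep\in(0,1/10)$ and put $\rho^2=2L$ and $\tau=\pi\vep/\rho$. Extend the indicator of $(1+2\vep)\rho\le|x|\le\rho/\vep$ with period $2\rho/\vep$. Let $p$ be its convolution with the normalized periodic kernel $\cos^{2k}(\tau x/2)$. Within one period, the kernel has mass at most $e^{-c_\vep k}\le\Delta$ outside $|x|\le\vep\rho$. Thus $p\in V$ is even, $0\le p\le1$, and
\[
p\le\Delta\ \text{ on }|x|\le(1+\vep)\rho,\qquad p\ge1-\Delta\ \text{ on }(1+3\vep)\rho\le|x|\le\rho/\vep .
\]
By Lemma \ref{lem:density},
\begin{equation}\label{flat}
\int p^2f_\Delta\le(1+o(1))\frac\Delta{2\rho^2},\qquad\int p\dot f_0\ge\frac{1-c\vep-o(1)}{2\rho^2},
\end{equation}
where $\dot f_0$ is taken with $\beta=0$.

It remains to remove the nuisance derivatives. Use the coordinates $(\mu,\sigma,\Delta,\gamma)$ with $\gamma=\beta\tan(\pi\Delta/2)$, which leaves the minimum in \eqref{variational} unchanged. The true parameter lies within $O(\Delta)$ of the normal point $(0,2^{-1/2},0,0)$. Near that point, the second derivatives of \eqref{chf} in these coordinates are bounded uniformly in $u$. The Fourier coefficients of $p$ are bounded by $1$. So the gradients of $\E p$ at the two points differ by $O(k\Delta)$.

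At the normal point, the $\mu$- and $\gamma$-derivatives of $\E p$ vanish because $p$ is even. The $\sigma$-derivative is $\sqrt2\int p(x)(x^2-1)f_0(x)\,dx=O(\Delta)$, and the $\Delta$-derivative is $\int p\dot f_0$. At the same point, the derivatives of $\log\varphi(u)$ in $(\mu,\sigma,\Delta,\gamma)$ are
\[
iu,\qquad-2\sigma u^2,\qquad(\sigma u)^2\log(\sigma u),\qquad i\big(\sigma u-(\sigma u)^2\big).
\]
Hence the real $4\times4$ Jacobian of $(\varphi(1),\varphi(2))$ is nonsingular there.

Since $\tau\to0$ and $k\tau\to\infty$, the grid contains points tending to $1$ and to $2$. We can therefore add to $p$ a combination of the four corresponding trigonometric functions, with coefficients $O(k\Delta)$, so that the three nuisance derivatives vanish at the true parameter and the $\Delta$-derivative is unchanged. As $k\Delta=o(\sqrt\Delta/\rho)$, \eqref{variational} and \eqref{flat} give
\[
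v(U)\le(1+c\vep+o(1))\,2\Delta\rho^2=(1+c\vep+o(1))\,4\Delta L
\]
for small $\vep$. Let $\vep\downarrow0$ slowly. Together with \eqref{CR} and $v^*\le v(U)$, this proves both (iii) and $v^*\sim4\Delta L$. \hfill$\square$

\end{document}
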